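\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Removing $\delta$ from Differential Privacy\\ on Independent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that approximate and pure differential privacy are equivalent on independent data. For any product distribution on $n$ records, the output of an $(\eps,\delta)$-private algorithm can be coupled to equal the output of a $(6\eps,0)$-private algorithm whose input has the same distribution and differs in at most $4n\delta$ records on average. This holds for every $\delta$, whatever the size of the data domain and of the output space. For a mixture of product distributions with mixing entropy $H$, the cost is $O(n\delta+H/\eps)$ records, and both terms are necessary. The proof extends the record-by-record analysis of one-run privacy auditing from a single test statistic to the entire algorithm.
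\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS06,DKMMN06} limits how much one record can influence the output of a learning algorithm. A randomized algorithm $M$ is $(\eps,\delta)$-DP if
\begin{equation}\label{eq:dp}
\PP[M(x)\in S]\le e^\eps\cdot\PP[M(x')\in S]+\delta
\end{equation}
for every set $S$ and all datasets $x,x'\in\cX^n$ that differ in one record. The case $\delta=0$ is called \emph{pure} DP, or $\eps$-DP, and the case $\delta>0$ is called \emph{approximate} DP.

The two cases have different theories. Pure DP constrains every single output, which gives packing lower bounds and simple generalization theorems. Approximate DP is what noisy gradient descent provides, and it is provably more powerful even for tiny $\delta$ \cite{De12,BNS13,SU16}. In these separations the records of the hard input are dependent: they share a secret, such as a target concept or a mean vector.

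For non-interactive protocols in the local model there is no separation \cite{BNS18}. For centralized algorithms, the general methods for removing $\delta$ need it to be smaller than the inverse size of the output space, which is exponentially small in the dimension. This leaves the following question open.
\begin{quote}
\emph{Does $\delta>0$ give an algorithm any additional power when the records are independent?}
\end{quote}
We show that, up to a constant factor in $\eps$, its only power is to expose $O(n\delta)$ records. We also determine how much more it can do when the records share a secret.

\subsection{Our Contributions}

\textbf{Our approach (\S\ref{sec:procedure}):}
Given an $(\eps,\delta)$-DP algorithm and a product distribution, we construct a pure DP algorithm with nearly the same joint law of input and output. We visit the records one at a time and clip the likelihood of each output, viewed as a function of the current record, into a narrow band. We then normalize with an exponential tilt. The new algorithm is private on \emph{all} inputs. The distribution enters only in the comparison with the old algorithm.

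\textbf{Our analysis (\S\ref{sec:theory}):}
We start from the auditing analysis of Steinke, Nasr, and Jagielski \cite{SNJ23}. They randomize $m$ records independently, condition on the output, and examine the records one at a time. Each record behaves as it would under pure DP, outside a failure event of probability $O(\delta)$. Thus $\delta$ costs $O(m\delta)$ records in expectation, and group privacy is never used.

Their argument controls each record given the \emph{earlier} ones, which is enough for counting correct guesses. Pure DP requires control of each record given \emph{all} the others, and repairing one record could spoil the rest. Our main step is a repair that provably spoils nothing. A duality argument then restores the distribution of the input exactly.

\textbf{Our results (\S\ref{sec:applications}):}
On any product distribution, pure DP at $6\eps$ matches the expected loss of $(\eps,\delta)$-DP up to $4n\delta$ times the sensitivity of the loss. Consequently, advanced composition has a pure DP counterpart on independent data. The $\sqrt d$ versus $d$ gap for releasing $d$ means disappears, up to a $\sqrt{\log n}$ factor. Packing arguments apply to approximate DP on uniformly random inputs, and PAC-Bayes priors may be learned with $\delta\gg1/n$.

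\section{Our Purification Procedure}\label{sec:procedure}

Write $M(y|x)$ for the probability of output $y$ on input $x$, and $d(x,x')$ for the number of records in which $x$ and $x'$ differ. Let $\Phi$ be the set of real functions $\phi(x,y)$ such that $|\phi(x,y)-\phi(x',y)|\le d(x,x')$ for all $x,x',y$. Algorithm \ref{alg:purify} gives the construction.

\begin{algorithm}[h]
\caption{Purifier for a Product Distribution}\label{alg:purify}
\begin{algorithmic}[1]
\State \textbf{Input:} An $(\eps,\delta)$-DP algorithm $M$, a distribution $\mu=\mu_1\times\cdots\times\mu_n$, and $\lambda>0$.
\State Set $g(x,y)=M(y|x)$.
\For{$i=1,\dots,n$}
\State For every $y$ and $x_{-i}$, clip the function $x_i\mapsto g(x,y)$ to an interval $[a,e^{2\eps}a]$, with $a$ chosen so that its mean under $\mu_i$ is unchanged.
\EndFor
\State Choose $\phi\in\Phi$ to maximize $\E_{X\gets\mu}\big[\lambda\,\phi(X,M(X))-\log\sum_y g(X,y)e^{\lambda\phi(X,y)}\big]$.
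\State \textbf{Return:} The algorithm $\tM$ given by $\tM(y|x)\propto g(x,y)\,e^{\lambda\phi(x,y)}$.
\end{algorithmic}
\end{algorithm}

Clipping in direction $i$ moves probability only between datasets that differ in record $i$, and it never changes the output. We can therefore view it as occasionally replacing record $i$. After the loop, $\log g$ is Lipschitz in $x$, but $g(x,\cdot)$ need not sum to one. If $\delta\ll1/n$, it is enough to divide by the sum. For larger $\delta$ we need the tilt $\phi$.

\begin{theorem}[Theorem \ref{thm:main} with $\lambda=\eps$]\label{thm:informal}
Let $M$ be $(\eps,\delta)$-DP with $\eps>0$, and let $\mu$ be a product distribution on $\cX^n$. There are a $6\eps$-DP algorithm $\tM$ and a coupling of $X\gets\mu$, $\tX\gets\mu$, and the two executions, such that
\[
M(X)=\tM(\tX)\qquad\text{and}\qquad \E[d(X,\tX)]\le4n\delta .
\]
If $\mu$ is a mixture of product distributions whose weights have entropy $H$, the same holds with $10\eps$ and $4n\delta+H/\eps$.
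\end{theorem}

For $\delta\ll1/n$ we usually have $X=\tX$, so even an observer who sees the data cannot tell the two algorithms apart. For $\delta\gg1/n$ this is impossible, because $M$ may publish each record with probability $\delta$. The theorem then says that a $4\delta$ fraction of the records accounts for the whole difference.

The algorithm $\tM$ depends on $\mu$. The statement has content because it concerns the realized sample. Empirical risk minimization, query release, and overfitting all depend on the joint law of the sample and the output, and knowing $\mu$ does not reveal the sample. Independent samples from an \emph{unknown} distribution form a mixture, and the second part of the theorem covers this case.

\section{Related Work}\label{sec:related}

Kairouz, Oh, and Viswanath \cite{KOV15} decompose an approximately private algorithm on one bit into a pure part and an event of probability $\delta$. Bun, Nelson, and Stemmer \cite{BNS18} convert non-interactive $(\eps,\delta)$-private local protocols into pure ones. Their theorem is the closest in form to ours. It relies on each record being randomized separately, whereas our $M$ is arbitrary.

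In the central model, a folklore argument mixes the output with a uniformly random element of the output space $\cY$. Mixing with probability $p$ removes $\delta$ when $\delta\le\frac{(e^\eps-1)p}{|\cY|(1-p)}$ \cite[Theorem 2.2]{BGMZ22}. Lin, Wang, Ma, and Wang \cite{LWMW25} treat continuous outputs, with $\log(1/\delta)$ growing with the dimension. These transformations need no input distribution. Ours uses one, and in exchange has no dependence on $\cY$. Borgs, Chayes, Smith, and Zadik \cite{BCSZ18} extend an algorithm that is already pure on a subset of the inputs. Approximate DP does not supply such a subset, since every input may have some bad outputs.

Several \emph{consequences} of pure DP have been carried over to approximate DP on independent data. Examples are generalization for low-sensitivity queries \cite{DFHPRR15,BNSSSU16}, unpredictability of the input given a transcript \cite{MMPRTV10}, and the auditing bounds of \cite{SNJ23}. Rogers, Roth, Smith, and Thakkar \cite{RRST16} bound max-information by a record-by-record argument, with a failure probability that includes a term $n\sqrt{\delta/\eps}$. Lampert, Cairney-Leeming, and Zakerinia \cite{LCZ26} give further max-information bounds. No bound on max-information that is independent of $\cX$ can be useful once $\delta\gg1/n$. None of these works produces a pure DP algorithm.

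Our tools also have precedents. Repairing a function one coordinate at a time is standard in testing monotonicity and the Lipschitz property \cite{GGLRS00,JR13,BRY14}. Dixit, Jha, Raskhodnikova, and Thakurta \cite{DJRT13} apply Lipschitz testing over product distributions to privacy, treating the outputs one by one. We clip multiplicatively and preserve mass, so the errors can be summed over all outputs. That order-preserving, mass-preserving maps are $L^1$ contractions is an observation of Crandall and Tartar \cite{CT80}. Our last step is an exponential mechanism \cite{MT07} whose score solves a dual problem of the kind used in entropic optimal transport \cite{PC19}.

\section{Background}

This section fixes notation. The sets $\cX$ and $\cY$ are finite, and none of our upper bounds depends on their sizes. Logarithms are natural, and $(t)_+=\max\{t,0\}$.

\subsection{Differential Privacy}

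Datasets $x,x'\in\cX^n$ are \emph{neighbors} if $d(x,x')=1$. Condition \eqref{eq:dp} is equivalent to
\begin{equation}\label{eq:hockey}
\sum_y\big(M(y|x)-e^\eps M(y|x')\big)_+\le\delta\qquad\text{for all neighbors }x,x'.
\end{equation}

\begin{definition}[Smoothness]
A function $g:\cX^n\times\cY\to[0,\infty)$ is \emph{$\kappa$-smooth} if $g(x,y)\le e^\kappa g(x',y)$ for all $y$ and all neighbors $x,x'$. We use the same term for functions of $x$ alone.
\end{definition}

An algorithm is $\kappa$-DP exactly when $M(y|x)$ is $\kappa$-smooth. Sums of $\kappa$-smooth functions are $\kappa$-smooth, and the parameters add under products and quotients. For each $y$, a smooth function is either positive for all $x$ or zero for all $x$.

\subsection{Couplings}

For a distribution $\nu$ on $\cX^n$, let $\nu M$ be the joint law $\nu(x)M(y|x)$. Similarly, $\nu g$ denotes the measure $\nu(x)g(x,y)$.

\begin{definition}[Record Distance]
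Let $\pi,\pi'$ be distributions on $\cX^n\times\cY$ with the same marginal on $\cY$. Then $W(\pi,\pi')$ is the minimum of $\E[d(X,X')]$ over triples $(X,X',Y)$ such that $(X,Y)$ has law $\pi$ and $(X',Y)$ has law $\pi'$.
\end{definition}

Kantorovich--Rubinstein duality \cite{Vil09}, applied to the two conditional laws given each $y$, gives
\begin{equation}\label{eq:kr}
W(\pi,\pi')=\max_{\psi\in\Phi}\ \big(\E_\pi[\psi]-\E_{\pi'}[\psi]\big).
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

We first analyze the clipping loop, which settles the case $\delta\ll1/n$. We then treat general $\delta$ and mixtures.

\subsection{Small $\delta$ Analysis}

The next statement generalizes the picture in \cite[Proposition 5.7]{SNJ23}. It separates the behavior of $M$ into a pure part and a set of failed records.

\begin{proposition}[Posterior Version of Main Result]\label{prop:clip}
Let $M$ be $(\eps,\delta)$-DP and let $\mu$ be a product distribution. There are a $2\eps$-smooth function $g$ and random variables $(X,X',Y)$ such that $(X,Y)$ has law $\mu M$, $(X',Y)$ has law $\mu g$, and
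\[
\PP[X_i\ne X'_i]\le\delta\qquad\text{for every }i\in[n].
\]
\end{proposition}

Given $Y$, the dataset $X'$ has a $2\eps$-smooth density with respect to $\mu$, just as it would under pure DP. However, the marginal law of $X'$ is $\mu(x)Z(x)$, where $Z(x)=\sum_yg(x,y)$, and this need not equal $\mu$. For small $\delta$ the discrepancy is negligible.

\begin{corollary}[Total Variation Version]\label{cor:tv}
Let $M$ be $(\eps,\delta)$-DP and let $\mu$ be a product distribution. There is a $4\eps$-DP algorithm $\tM$ with $\TV(\mu M,\mu\tM)\le2n\delta$.
\end{corollary}

\begin{proof}
The function $Z$ is $2\eps$-smooth with mean one, so it is positive and $\tM=g/Z$ is $4\eps$-DP. We have $\TV(\mu M,\mu g)\le\PP[X\ne X']\le n\delta$. Also $\TV(\mu g,\mu\tM)=\frac12\E_\mu|Z-1|$. This is the distance between the laws of $X'$ and $X$, so it too is at most $n\delta$.
\end{proof}

To prove Proposition \ref{prop:clip}, we study the clipping of a single record. Put $c=e^\eps$ and fix a distribution with full support on a finite set. For a function $f\ge0$ on this set and $a\ge0$, define
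\[
[f]_a=\min\{\max\{f,a\},\,c^2a\}.
\]
Call $a$ a \emph{level} of $f$ if $\E[f]_a=\E f$.

\begin{lemma}\label{lem:clip}
Every $f\ge0$ has a level, and all its levels give the same function $Tf:=[f]_a$. For all $f,h\ge0$ and $b\ge0$:
\begin{enumerate}
\item[(i)] $\E\,Tf=\E f$, and $Tf(u)\le c^2\,Tf(v)$ for all $u,v$.
\item[(ii)] $\E(Tf-b\,Th)_+\le\E(f-bh)_+$.
\item[(iii)] $\E(f-Tf)_+\le\E\big(f(U)-c\,f(V)\big)_+$, where $U,V$ are independent samples.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
\Delta_f(a)=\E[f]_a-\E f=\E(a-f)_+-\E(f-c^2a)_+ .
\]
This is continuous and nondecreasing in $a$, and it does not increase when $f$ increases pointwise. Since $\Delta_f(0)\le0\le\Delta_f(\max f)$, a level exists. The function $[f]_a$ is pointwise nondecreasing in $a$. Two levels therefore give ordered functions with equal means, and these coincide by full support. Part (i) is now immediate.

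For (ii), we first show that $f\le h$ implies $Tf\le Th$. Let $a$ and $a'$ be levels of $f$ and $h$. If $a\le a'$, then $[f]_a\le[h]_{a'}$. If $a>a'$, then
\[
0=\Delta_h(a')\le\Delta_f(a')\le\Delta_f(a)=0 .
\]
So $a'$ is also a level of $f$, and $Tf=[f]_{a'}\le[h]_{a'}=Th$.

Now take any $f,h\ge0$ and let $k=\max\{f,h\}$. Then $Tk\ge Tf$ and $Tk\ge Th$, so
\[
\E(Tf-Th)_+\le\E(Tk-Th)=\E(k-h)=\E(f-h)_+ .
\]
Since $T(bh)=b\,Th$, replacing $h$ by $bh$ gives (ii).

For (iii), let $a$ be a level of $f$. Then
\[
s:=\E(f-Tf)_+=\E(f-c^2a)_+=\E(a-f)_+ .
\]
We claim that, for all $u$ and $v$,
\begin{equation}\label{eq:pointwise}
\big(f(u)-cf(v)\big)_+\ \ge\ \big(f(u)-c^2a\big)_+\,\mathbb{I}[f(v)\le ca]\ +\ \big(a-f(v)\big)_+\,\mathbb{I}[f(u)>ca].
\end{equation}
If only the first term on the right is positive, use $cf(v)\le c^2a$. If only the second is positive, use $f(u)-cf(v)>c(a-f(v))$. If both are positive, use
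\[
f(u)-cf(v)=(f(u)-c^2a)+(c^2-c)a+c(a-f(v)).
\]
By independence, the right side of \eqref{eq:pointwise} has expectation $s\,\PP[f\le ca]+s\,\PP[f>ca]=s$.
\end{proof}

Part (iii) charges the mass that we move to the failure of pure DP in the current record. Part (ii) shows that moving it does no harm in any other record.

\begin{proof}[Proof of Proposition \ref{prop:clip}]
We may assume that each $\mu_i$ has full support. Otherwise we work on the product of the supports, and extend $g$ at the end by mapping every symbol outside the support of $\mu_i$ to a fixed symbol inside it. This preserves smoothness.

Let $g_0(x,y)=M(y|x)$. Obtain $g_i$ from $g_{i-1}$ by applying $T$, with respect to $\mu_i$, to each function $x_i\mapsto g_{i-1}(x,y)$. For $j\in[n]$ and $b\ge0$, define
\[
V_j^b(g)=\sum_y\E\big(g(U,y)-b\,g(U^j,y)\big)_+ ,
\]
where $U\gets\mu$ and $U^j$ is $U$ with its $j$th record resampled from $\mu_j$. By \eqref{eq:hockey}, $V_j^c(g_0)\le\delta$ for all $j$.

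Let $i\ne j$. Fix $y$, the records of $U$ other than $U_i$, and the resampled record. Since $\mu$ is a product, $U_i$ still has law $\mu_i$. Apply Lemma \ref{lem:clip}(ii) to $g_{i-1}(U,y)$ and $g_{i-1}(U^j,y)$, both viewed as functions of $U_i$. Averaging and summing over $y$ gives
\begin{equation}\label{eq:mono}
V_j^b(g_i)\le V_j^b(g_{i-1})\qquad\text{for all }i\ne j\text{ and }b\ge0 .
\end{equation}

We use \eqref{eq:mono} twice. First, Lemma \ref{lem:clip}(i) gives $V_j^{c^2}(g_j)=0$, and hence $V_j^{c^2}(g_n)=0$ for every $j$. By full support, $g:=g_n$ is $2\eps$-smooth. Second, $V_i^c(g_{i-1})\le V_i^c(g_0)\le\delta$. By Lemma \ref{lem:clip}(iii),
\begin{equation}\label{eq:moved}
\sum_y\E\big(g_{i-1}(U,y)-g_i(U,y)\big)_+\le\delta .
\end{equation}

Clipping preserves means in direction $i$. Hence each $\mu g_i$ is a probability distribution, and $\mu g_{i-1}$ and $\mu g_i$ give the same law to $(x_{-i},y)$. We pass from a sample of $\mu g_{i-1}$ to a sample of $\mu g_i$ by keeping $(x_{-i},y)$ and maximally coupling the two conditional laws of $x_i$. The probability that $x_i$ changes is the left side of \eqref{eq:moved}. Start from a sample $(X,Y)$ of $\mu g_0$ and perform these steps for $i=1,\dots,n$ to obtain $(X',Y)$. Record $i$ can change only in step $i$, which proves the claim.
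\end{proof}

\subsection{General $\delta$ Analysis}

When $n\delta$ is large, the laws of $X$ and $X'$ can be far apart in total variation, and the proof of Corollary \ref{cor:tv} gives nothing. We need to correct the law of $X'$ while changing few records and keeping smoothness.

\begin{theorem}[Main Result]\label{thm:main}
Let $M:\cX^n\to\cY$ be $(\eps,\delta)$-DP and let $\lambda>0$.
\begin{enumerate}
\item[(a)] For every product distribution $\mu$, there is a $(4\eps+2\lambda)$-DP algorithm $\tM$ with the same output distribution as $M$ under $\mu$, such that
\[
W(\mu M,\mu\tM)\le\Big(2+\frac{2\eps}{\lambda}\Big)n\delta .
\]
\item[(b)] Let $\nu=\sum_\theta w_\theta\,\mu^\theta$ be a finite mixture of product distributions with weights $w_\theta>0$, and let $H=\sum_\theta w_\theta\log(1/w_\theta)$. There is an $(8\eps+2\lambda)$-DP algorithm $\tM$ with the same output distribution as $M$ under $\nu$, such that
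\[
W(\nu M,\nu\tM)\le\Big(2+\frac{2\eps}{\lambda}\Big)n\delta+\frac{H}{\lambda}.
\]
\end{enumerate}
\end{theorem}

The following form is convenient for tail bounds. It shows that any bad event for $M$ is nearly as likely for $\tM$, once we allow $r$ records to change.

\begin{corollary}[Transfer of Events]\label{cor:events}
Let $\eps>0$, let $X$ be drawn from a product distribution, and let $\tM$ be the $6\eps$-DP algorithm given by Theorem \ref{thm:main}(a) with $\lambda=\eps$. For $B\subset\cX^n\times\cY$ and an integer $r\ge0$, let $B^r$ be the set of pairs $(x',y)$ such that $(x,y)\in B$ for some $x$ with $d(x,x')\le r$. Then
\[
\PP[(X,M(X))\in B]\le\PP[(X,\tM(X))\in B^r]+\frac{4n\delta}{r+1}.
\]
\end{corollary}

\begin{proof}
In the optimal coupling, $\PP[d(X,\tX)\ge r+1]\le4n\delta/(r+1)$ by Markov's inequality.
\end{proof}

The proof of Theorem \ref{thm:main} has two ingredients. Fix $\lambda>0$. For a nonnegative function $g$ and $\phi\in\Phi$, define
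\[
A^g_\phi(x)=\sum_yg(x,y)\,e^{\lambda\phi(x,y)} .
\]
In particular, $A^g_0(x)=\sum_y g(x,y)$. The first ingredient applies to any input distribution. It bounds the record distance by the value of a concave maximization problem.

\begin{lemma}\label{lem:tilt}
Let $\nu$ be any distribution on $\cX^n$, and let $p$ be the output distribution of $M$ under $\nu$. Let $g$ be $\kappa$-smooth, with $g(x,y)>0$ exactly when $p(y)>0$. Then
\[
D(\phi):=\lambda\,\E_{\nu M}[\phi]-\E_\nu\big[\log A^g_\phi\big]
\]
attains its maximum on $\Phi$. For a maximizer $\phi$, let $\tM(y|x)=g(x,y)e^{\lambda\phi(x,y)}/A^g_\phi(x)$. Then $\tM$ is $(2\kappa+2\lambda)$-DP, its output distribution under $\nu$ is $p$, and
\[
\lambda\,W(\nu M,\nu\tM)\le D(\phi)+\E_\nu\big[\log A^g_0\big].
\]
\end{lemma}

\begin{proof}
Discard the outputs with $p(y)=0$, so that $g>0$. Fix a dataset $x^\circ$ and put $b_y=\phi(x^\circ,y)$. Adding a constant to $\phi$ does not change $D$, so we may impose $\max_yb_y=0$. Since $|\phi(x,y)-b_y|\le n$, we get
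\[
D(\phi)\le\lambda\sum_yp(y)\,b_y+2\lambda n-\log\min g .
\]
Every $p(y)$ is positive, so the set of normalized $\phi\in\Phi$ with $D(\phi)\ge D(0)$ is compact. Hence a maximizer $\phi$ exists.

The numerator and denominator of $\tM$ are both $(\kappa+\lambda)$-smooth, which proves privacy.

The set $\Phi$ is convex. For $\psi\in\Phi$, the derivative of $D(\phi+t(\psi-\phi))$ at $t=0$ is therefore nonpositive. This derivative equals $\lambda\,\E_{\nu M}[\psi-\phi]-\lambda\,\E_{\nu\tM}[\psi-\phi]$, so
\begin{equation}\label{eq:foc}
\E_{\nu M}[\psi]-\E_{\nu\tM}[\psi]\le\E_{\nu M}[\phi]-\E_{\nu\tM}[\phi]\qquad\text{for all }\psi\in\Phi .
\end{equation}
Taking $\psi(x,y)=\phi(x,y)\pm\mathbb{I}[y=y_0]$ for each $y_0$ shows that the two output distributions agree. By \eqref{eq:kr}, the right side of \eqref{eq:foc} then equals $W(\nu M,\nu\tM)$.

Finally, $\lambda\phi=\log A^g_\phi+\log(\tM/g)$. For each $x$, the KL divergence of $\tM(\cdot|x)$ from $g(x,\cdot)/A_0^g(x)$ is nonnegative, so
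\[
\sum_y\tM(y|x)\log\frac{\tM(y|x)}{g(x,y)}\ge-\log A^g_0(x).
\]
Thus $\lambda\,\E_{\nu\tM}[\phi]\ge\E_\nu[\log A^g_\phi]-\E_\nu[\log A^g_0]$. Subtracting this from $\lambda\,\E_{\nu M}[\phi]$ gives the stated bound.
\end{proof}

The second ingredient bounds $D$ for the clipped likelihood. The point is that $\log A_\phi^g$ is itself Lipschitz, so it barely distinguishes $X'$ from $X$.

\begin{lemma}\label{lem:dual}
Let $M$, $\mu$, and $g$ be as in Proposition \ref{prop:clip}. Then $\E_\mu[\log A^g_0]\le0$, and every $\phi\in\Phi$ satisfies
\[
\lambda\,\E_{\mu M}[\phi]-\E_\mu\big[\log A^g_\phi\big]\le(2\eps+2\lambda)\,n\delta .
\]
\end{lemma}

\begin{proof}
Write $Z=A^g_0$. Since $\E_\mu[Z]=1$, the first claim is Jensen's inequality.

Take $(X,X',Y)$ from Proposition \ref{prop:clip}, so that $\E[d(X,X')]\le n\delta$. Given $X'=x$, the output $Y$ has law $g(x,\cdot)/Z(x)$. Also, $\E[\log Z(X')]$ is the KL divergence of the law of $X'$ from $\mu$, so it is nonnegative. Therefore
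\begin{align*}
\lambda\,\E[\phi(X,Y)]
&\le\lambda\,\E[\phi(X',Y)]+\lambda n\delta &&(\phi\in\Phi)\\
&\le\E\big[\log A^g_\phi(X')-\log Z(X')\big]+\lambda n\delta &&\text{(Jensen, given $X'$)}\\
&\le\E\big[\log A^g_\phi(X')\big]+\lambda n\delta\\
&\le\E\big[\log A^g_\phi(X)\big]+(2\eps+\lambda)n\delta+\lambda n\delta .
\end{align*}
The last step holds because $A^g_\phi$ is $(2\eps+\lambda)$-smooth.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Let $g$ come from Proposition \ref{prop:clip}. It is $2\eps$-smooth and $\E_\mu[g(\cdot,y)]=p(y)$, so it is positive exactly when $p(y)>0$. By Lemmas \ref{lem:tilt} and \ref{lem:dual}, the tilted algorithm is $(4\eps+2\lambda)$-DP and satisfies $\lambda W(\mu M,\mu\tM)\le(2\eps+2\lambda)n\delta$.

(b) Apply Proposition \ref{prop:clip} to each $\mu^\theta$ to obtain $g^\theta$, and set
\[
g(x,y)=\sum_\theta w_\theta\,\frac{g^\theta(x,y)}{A_0^{g^\theta}(x)} .
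\]
This function is $4\eps$-smooth, it is positive exactly when $p(y)>0$, and $A_0^g\equiv1$. For every $\theta$ and $\phi\in\Phi$, we have $A^g_\phi\ge w_\theta\,A^{g^\theta}_\phi/A^{g^\theta}_0$ pointwise. Using both parts of Lemma \ref{lem:dual},
\[
\lambda\,\E_{\mu^\theta M}[\phi]-\E_{\mu^\theta}\big[\log A^g_\phi\big]\le(2\eps+2\lambda)n\delta+\log(1/w_\theta).
\]
Averaging over $\theta$ gives $D(\phi)\le(2\eps+2\lambda)n\delta+H$. Lemma \ref{lem:tilt} with $\kappa=4\eps$ completes the proof.
\end{proof}

\section{Applications}\label{sec:applications}

Throughout this section $\eps>0$. A loss $\ell(x,y)$ has \emph{sensitivity} $\Delta$ if $|\ell(x,y)-\ell(x',y)|\le\Delta$ for all $y$ and all neighbors $x,x'$. For example, the excess empirical risk of a $[0,1]$-valued loss has sensitivity $2/n$.

\subsection{Pure DP Algorithms}

\begin{corollary}[No Average-Case Separation]\label{cor:loss}
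Let $M$ be $(\eps,\delta)$-DP and let $\ell$ have sensitivity $\Delta$.
\begin{enumerate}
\item[(a)] For every product distribution $\mu$, some $6\eps$-DP algorithm $\tM$ satisfies
\[
\E_{\mu\tM}[\ell]\le\E_{\mu M}[\ell]+4\Delta n\delta .
\]
\item[(b)] For any product distributions $\mu^1,\dots,\mu^K$, a single $10\eps$-DP algorithm $\tM$ satisfies
\[
\E_{\mu^\theta\tM}[\ell]\le\E_{\mu^\theta M}[\ell]+\Delta\Big(4n\delta+\frac{\log K}{\eps}\Big)\qquad\text{for all }\theta\in[K].
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem \ref{thm:main}(a) with $\lambda=\eps$. For (b), the $10\eps$-DP algorithms form a compact convex set, and
\[
\sum_\theta w_\theta\big(\E_{\mu^\theta\tM}[\ell]-\E_{\mu^\theta M}[\ell]\big)
\]
is affine in $\tM$ and linear in $w$. For each probability vector $w$, Theorem \ref{thm:main}(b) gives an $\tM$ for which it is at most $\Delta(4n\delta+(\log K)/\eps)$. Now apply the minimax theorem.
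\end{proof}

\textbf{Composition:}
The adaptive composition of $k$ algorithms, each $\eps_0$-DP, is $(\eps,\delta)$-DP for
\[
\eps=\eps_0\sqrt{2k\log(1/\delta)}+k\eps_0(e^{\eps_0}-1)
\]
by \cite{DRV10}. Its pure DP parameter can be as large as $k\eps_0$. By Corollary \ref{cor:tv}, on any product distribution the joint law of the data and the whole transcript is within total variation $2n\delta$ of that of a $4\eps$-DP algorithm.

\textbf{Releasing means:}
Let the records lie in $\{0,1\}^d$, let $\bar x$ be their mean, and let $\ell(x,y)=\frac1d\|y-\bar x\|_1$. This loss has sensitivity $1/n$. Take $n\ge2$ and $\eps<1$. In the worst case, pure DP has error $\Omega(\min\{1,d/(\eps n)\})$ \cite{HT10}. The Gaussian mechanism with $\delta=1/n$, rounded to the grid $\{0,\frac1n,\dots,1\}^d$, has error $O(\sqrt{d\log n}/(\eps n))$ \cite[Theorem A.1]{DR14}. Theorem \ref{thm:main}(b) turns it into a pure $10\eps$-DP algorithm with expected error
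\[
O\Big(\frac{\sqrt{d\log n}+H}{\eps n}\Big)
\]
on any given mixture of product distributions with entropy $H$.

For uniformly random data we have $H=0$. When $\log n\ll d\ll\eps^2n/\log n$, the bound then beats both the worst-case rate and the $\Theta(1/\sqrt n)$ error of ignoring the sample. More generally, when $\log n\ll d\le\eps n$, any mixture that witnesses the pure DP lower bound must have $H=\Omega(d)$.

\subsection{Approximate DP Guarantees}

In the other direction, we can prove statements about approximate DP by arguing as if $\delta$ were zero. For these it is enough to use Proposition \ref{prop:clip}.

\begin{corollary}[Packing]
Let $X$ be uniform on $\cX^n$ and let $M$ be $(\eps,\delta)$-DP. For each $y$, let $G_y$ be a set of inputs and let $G_y^r$ be the set of inputs within distance $r$ of it, where $r\ge0$ is an integer. Suppose that for each $y$ there are $K$ injections of $G^r_y$ into $\cX^n$, with disjoint images, that move no point by more than $R$. Then
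\[
\PP[X\in G_{M(X)}]\le\frac{e^{2\eps R}}{K}+\frac{n\delta}{r+1}.
\]
\end{corollary}

\begin{proof}
Smoothness gives $\sum_xg(x,y)\ge Ke^{-2\eps R}\sum_{x\in G_y^r}g(x,y)$. Summing over $y$ and dividing by $|\cX|^n$ yields $\PP[X'\in G_Y^r]\le e^{2\eps R}/K$. Also $\PP[d(X,X')>r]\le n\delta/(r+1)$.
\end{proof}

Here the $\delta$ term does not depend on $R$. Group privacy would multiply $\delta$ by $(e^{\eps R}-1)/(e^\eps-1)$.

Dziugaite and Roy \cite{DR18} showed that a PAC-Bayes prior may be learned from the training set under pure DP. The next bound allows approximate DP, including $\delta\gg1/n$. As $\eps,\delta\to0$ it recovers Catoni's bound \cite{Cat07}, apart from a factor of two in the failure probability.

\begin{corollary}[PAC-Bayes with Private Priors]
Let $X\gets P^n$, and let an $(\eps,\delta)$-DP algorithm output $Y$, which names a prior $\Pi_Y$ on a countable set of hypotheses. Let $\ell(h,u)\in[0,1]$ be the loss of hypothesis $h$ on record $u$. Write $L(Q)$ and $\widehat L(Q)$ for the population and empirical risks of a distribution $Q$ on hypotheses. For every $t,\beta>0$, with probability at least $1-2\beta$, all $Q$ satisfy
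\[
L(Q)\le\frac{e^{2\eps}}{1-e^{-t}}\left(t\,\widehat L(Q)+\frac{t\delta}{\beta}+\frac{\KL(Q\|\Pi_Y)+\log(1/\beta)}{n}\right).
\]
\end{corollary}

\begin{proof}
Take $X'$ from Proposition \ref{prop:clip}. Given $Y$ and $X'_{<i}$, the density of $X'_i$ with respect to $P$ is proportional to an average of $g$ over the later records. Its values are therefore within a factor $e^{2\eps}$ of each other, and so they are all at least $e^{-2\eps}$.

Put $\gamma=e^{-2\eps}(1-e^{-t})$. Since $e^{-tz}\le1-(1-e^{-t})z$ on $[0,1]$, every $h$ satisfies
\[
\E\big[e^{-t\ell(h,X_i')}\mid Y,X'_{<i}\big]\le e^{-\gamma L(h)} .
\]
Hence $\E\,\E_{h\gets\Pi_Y}\exp\big(\gamma nL(h)-t\sum_i\ell(h,X'_i)\big)\le1$. By Markov's inequality and the Donsker--Varadhan formula, with probability at least $1-\beta$ all $Q$ satisfy
\[
\gamma nL(Q)\le t\sum_i\E_{h\gets Q}[\ell(h,X_i')]+\KL(Q\|\Pi_Y)+\log(1/\beta).
\]
The sum is at most $n\widehat L(Q)+d(X,X')$, and $d(X,X')\le n\delta/\beta$ with probability at least $1-\beta$.
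\end{proof}

\section{Discussion}

On independent data, $\delta$ acts as a rate of record replacement. Any larger advantage of approximate DP, for a loss of low sensitivity, must come from dependence between the records.

\textbf{Limitations:}
The purified algorithm depends on the input distribution, or on a family of distributions, and we do not claim that it is efficient. It also loses a constant factor in $\eps$.

\textbf{Which losses are necessary?}
Neither term of Theorem \ref{thm:main} can be improved by more than a constant factor in general, and some loss in $\eps$ is unavoidable.

\begin{proposition}[Lower Bounds]\label{prop:lower}
In each part below, $\tM$ is any $\eps'$-DP algorithm with the same output distribution as $M$, and $W$ is the record distance between the two joint laws.
\begin{enumerate}
\item[(a)] For all $n$, $q$, and $\delta$, some $(0,\delta)$-DP algorithm on uniform data in $[q]^n$ has $W\ge n\delta(1-e^{\eps'}/q)$.
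\item[(b)] For all $0<\eps'<2\eps$, all $C$, and all $n$, there are $\delta>0$, $q$, and an $(\eps,\delta)$-DP algorithm on uniform data in $[q]^n$ with $W>Cn\delta$.
\item[(c)] For all $\eps,\eps'>0$, $\delta\in(0,1)$, and $n\ge2+2\log(1/\delta)/\eps$, there are an $(\eps,\delta)$-DP algorithm and a mixture of product distributions with entropy $H$ such that $W\ge n/4\ge(H-\log5)/(4\eps')$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $(X,\tX,Y)$ be any admissible coupling. In (a) and (b) the data are uniform, so the privacy of $\tM$ gives
\begin{equation}\label{eq:ratio}
\PP[\tX_i=a,\,Y=y]\le e^{\eps'}\,\PP[\tX_i=b,\,Y=y]\qquad\text{for all }i,a,b,y .
\end{equation}

(a) For each $i$ independently, let $Y_i=X_i$ with probability $\delta$, and $Y_i=\bot$ otherwise. By \eqref{eq:ratio}, $\PP[Y_i=\tX_i]\le\delta e^{\eps'}/q$. Thus $\PP[X_i\ne\tX_i]\ge\delta(1-e^{\eps'}/q)$.

(b) Put $c=e^\eps$ and $c'=e^{\eps'}$. For each $i$ independently, let $Y_i$ be an ordered pair $(a,b)$ of distinct symbols, chosen with probability
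\[
\frac{c^{\,\mathbb{I}[x_i=a]-\mathbb{I}[x_i=b]}}{N},\qquad\text{where } N=(q-1)\Big(c+\frac1c+q-2\Big).
\]
When $x_i$ is replaced by $x_i'$, the only pair whose probability drops by a factor greater than $c$ is $(x_i,x_i')$. So this algorithm is $(\eps,\delta)$-DP with $\delta=(c-1)/N$.

Let $\psi(u,(a,b))=\mathbb{I}[u=a]-c'\,\mathbb{I}[u=b]$. By \eqref{eq:ratio}, $\E[\psi(\tX_i,Y_i)]\le0$. On the other hand, $\E[\psi(X_i,Y_i)]=(q-1)(c-c'/c)/N$. Since $\psi$ takes values in an interval of length $1+c'$,
\[
\PP[X_i\ne\tX_i]\ge\delta\,(q-1)\,\frac{c^2-c'}{c\,(c-1)(1+c')} .
\]
This exceeds $C\delta$ for large $q$.

(c) Let $q=\lceil4e^{\eps'n}\rceil$ and $X=(\theta,\dots,\theta)$, with $\theta$ uniform on $[q]$. This is a mixture of point masses with $H=\log q\le\eps'n+\log5$.

Put $m_0=\lfloor n/2\rfloor+1$. If some symbol occurs $m\ge m_0$ times, $M$ outputs it with probability $\min\{\frac12,\delta e^{\eps(m-m_0)}\}$. In all other cases $M$ outputs $\bot$. Between neighbors with the same majority symbol, this probability changes by a factor of at most $e^\eps$. It never exceeds $\frac12$, so the same is true of its complement. For any other pair of neighbors, both inputs give $\bot$ with probability at least $1-\delta$. Hence $M$ is $(\eps,\delta)$-DP, and our bound on $n$ gives $\PP[Y=X_1]=\frac12$.

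All inputs are within distance $n$ of each other, so $\PP[Y=\tX_1]\le e^{\eps'n}/q\le\frac14$. Thus $X_1\ne\tX_1$ with probability at least $\frac14$, and in that case $d(X,\tX)=n$.
\end{proof}

Part (c) also shows that no single pure algorithm can serve all product distributions at once. Parts (a) and (b) use only \eqref{eq:ratio}, which holds for $\mu g$ whenever $g$ is $\eps'$-smooth. So neither the $2\eps$ nor the $\delta$ in Proposition \ref{prop:clip} can be reduced by any constant factor.

\textbf{Directions for further work:}
\begin{itemize}
\item \textbf{The constant:} For a record distance of $O(n\delta)$, the best factor in front of $\eps$ lies between $2$ and $4$. Can normalization be done without the second doubling?
\item \textbf{Efficiency:} Which structured algorithms, such as noisy gradient descent, can be purified in polynomial time?
\item \textbf{Other forms of dependence:} Mixing entropy is a crude measure for inputs such as Markov chains. Is there a more intrinsic quantity that governs the value of $\delta$?
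\end{itemize}

\appendix

\section{Binary Records}

When $|\cX|=2$, as for inclusion bits, binary labels, or the edges of a graph, we can clip to the narrower interval $[a,ca]$, where $c=e^\eps$. The proofs of Lemma \ref{lem:clip}(i) and (ii) are unchanged, with $c$ in place of $c^2$.

For (iii), suppose that the moved mass $s$ is positive. Then one point, of probability $\rho$, has $f=ca+s/\rho$, and the other has $f=a-s/(1-\rho)$. Hence
\[
\E\big(f(U)-cf(V)\big)_+=\rho(1-\rho)\Big(\frac s\rho+\frac{cs}{1-\rho}\Big)=s\,(1-\rho+c\rho)\ge s .
\]
Proposition \ref{prop:clip} therefore holds with an $\eps$-smooth $g$. The remaining proofs then give a $2\eps$-DP algorithm in Corollary \ref{cor:tv}. In Theorem \ref{thm:main}(a), they give a $(2\eps+2\lambda)$-DP algorithm at record distance at most $(2+\eps/\lambda)n\delta$.

\end{document}
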